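# A Power Law for the Asymmetry Tolerated by the Modified Multiplicative Update near the Identity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modified multiplicative update of Katayama and Takahashi converges globally for every symmetric positive definite matrix $A$. The update and its stopping criterion also make sense for nonsymmetric $A$, where they describe a linear complementarity problem. In this paper, we determine how much asymmetry the update tolerates when $\|A-I\|\le\theta\le1/9$. Let $X$ bound the ratio of the size of the data and the initial solution to the lower bound $\epsilon$ on the variables. For $X$ sufficiently large in terms of $\theta$, the largest value of $\|A-A^{\mathrm T}\|$ that guarantees convergence in all dimensions is $X^{-\Theta(\theta)}$. The main step is an example in which the update oscillates forever, although the asymmetry is polynomially small in the dimension. It fails from the all-ones vector and from an open set of initial solutions, for every damping factor.

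## 1. Introduction

Multiplicative updates keep variables positive and need no step size. Sha *et al.* [1] proposed such an update for convex quadratic programming with nonnegativity constraints. Katayama and Takahashi [2] found a gap in its convergence proof. Following [3, 4], they bounded the variables below by a constant $\epsilon>0$, and they proved global convergence and finite termination of the modified update.

The only stated hypothesis on the matrix in [2] is positive definiteness. Symmetry is implicit, because the proof relies on the decrease of the objective function. However, neither the update nor the stopping criterion uses that function, and the conditions characterizing the fixed points have a unique solution for every positive definite matrix, symmetric or not [5]. It is therefore natural to ask how far the results of [2] extend beyond symmetric matrices. We know of no earlier answer for this update.

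The closest work concerns additive relaxation methods. Chazan and Miranker [6] characterized convergence under arbitrary update orders and delays. For the Gauss–Seidel method on symmetric systems, Oswald showed that the update order can cost logarithmic factors in the dimension [7, 8]. One might thus expect that a well-conditioned matrix tolerates at least an inverse polylogarithmic asymmetry.

In this paper, we show that this is false for the multiplicative update. For every fixed $\theta\in(0,1/9]$ and all large $n$, it fails on an $n\times n$ matrix with $\|A-I\|\le\theta$ and $\|A-A^{\mathrm T}\|\le n^{-\Omega(\theta)}$. We then prove a convergence theorem showing that, in terms of $\epsilon$ and the size of the data, the exponent of the example is optimal up to an absolute factor.

The example uses a sequence of projections that moves a vector far while barely shortening it. This phenomenon is known from the theory of products of projections [9], although our construction is different. The example also uses two standard digital circuits, the NOR gate and the twisted ring counter. The convergence proof uses the dyadic argument of Rademacher and Menshov (see [10]).

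## 2. Multiplicative Update of Katayama and Takahashi

Throughout this paper, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and vector inequalities and maxima are componentwise. Let $v^{\mathrm T}Av>0$ for all $v\ne0$, let $b\in\mathbb R^n$ and $\epsilon>0$, and put $g=Av+b$. We consider the problem

$$v\ge\epsilon\mathbf 1,\qquad g\ge0,\qquad g_i(v_i-\epsilon)=0\quad(i=1,\dots,n). \tag{1}$$

Its unique solution is denoted by $v^*$. If $A$ is symmetric, $v^*$ minimizes $\frac12v^{\mathrm T}Av+b^{\mathrm T}v$ subject to $v\ge\epsilon\mathbf 1$.

Let $A^\pm$ be the entrywise positive and negative parts of $A$, and put $a=A^+v$ and $c=A^-v$. We study the update

$$v_i\leftarrow\max\bigl(\epsilon,\ (1-\omega)v_i+\omega r_iv_i\bigr),\qquad r_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}, \tag{2}$$

where $\omega\in(0,1]$ is a damping factor. The algorithm of [2] takes $\omega=1$ and stops when

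$$g\ge-\delta_1\mathbf 1,\qquad |g_i(v_i-\epsilon)|<\delta_2\quad(i=1,\dots,n). \tag{3}$$

**Theorem 1 ([2])** Let $A$ be symmetric and positive definite, and let $\omega=1$. For every $v^0\ge\epsilon\mathbf 1$, the iterates $v^k$ converge to $v^*$. For all $\delta_1,\delta_2>0$, they satisfy (3) after finitely many iterations.

The following facts do not need symmetry.

**Lemma 1** (a) The update (2) equals $v_i\leftarrow\max(\epsilon,\ v_i-\omega v_ig_i/d_i)$, where
$$A_{ii}v_i\le a_i\le d_i\le2(a_i+c_i+|b_i|).$$

(b) For fixed $b_i$, $c_i$ and $a_i-A_{ii}v_i$, the updated value is nondecreasing in $v_i$, and its ratio to $v_i$ is nonincreasing.

*Proof:* We omit the index $i$. Put $d=a+\frac12(b+\sqrt{b^2+4ac})=a(1+r)+b$. Since $ar^2+br=c$, we have $(r-1)d=c-a-b=-g$, which gives (a). For (b), $rv$ is the product of the nonnegative nondecreasing functions $v/a$ and $\frac12(-b+\sqrt{b^2+4ac})$. Also, $r=\max\{s\ge0:as^2+bs\le c\}$ is nonincreasing in $a$. Damping and the maximum with $\epsilon$ preserve both properties. □

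In particular, the fixed points of (2) are exactly the solutions of (1).

## 3. Tolerance of the Update to Asymmetry

We hereafter write $R=\|b\|+\|v^0\|$. Our first result limits any extension of Theorem 1.

**Theorem 2** There is an absolute constant $C_2$ with the following property. For all $0<\sigma\le\theta\le1/9$, there exist $n$, $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\epsilon\in(0,1)$ with

$$\|A-I\|\le\theta,\qquad\|A-A^{\mathrm T}\|\le\sigma,\qquad \max\left(n,\ \frac{\|b\|+\|\mathbf 1\|}{\epsilon}\right)\le\sigma^{-C_2/\theta}$$

such that, for every $\omega\in(0,1]$, the sequence generated by (2) from $v^0=\mathbf 1$ does not converge and satisfies

$$\max_i\,\bigl|(Av^k+b)_i(v_i^k-\epsilon)\bigr|\ge\frac1{100}\qquad\text{for all }k\ge1. \tag{4}$$

For each $\omega$, the same holds on a nonempty open set of initial solutions.

Thus no subsequence converges to $v^*$, and the algorithm never stops if $\delta_2\le1/100$. The problem itself is easy, because $v\leftarrow\max(\epsilon\mathbf 1,v-g)$ is a contraction with ratio at most $\theta$.

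Adding decoupled variables gives an example with $\|A-A^{\mathrm T}\|\le n^{-\theta/C_2}$ in every dimension $n\ge\theta^{-C_2/\theta}$. Multiplying $b$, $\epsilon$ and $v^0$ by a common positive factor multiplies all iterates by that factor, so nonconvergence occurs for any prescribed $\epsilon$.

Our second result goes in the opposite direction.

**Theorem 3** There is an absolute constant $C_3$ with the following property. Let $0<\theta\le1/9$, $\omega=1$ and $v^0\ge\epsilon\mathbf 1$. If

$$\|A-I\|\le\theta,\qquad\|A-A^{\mathrm T}\|\le\frac{\theta}{C_3}\left(\frac\epsilon R\right)^{15\theta},$$

then $v^k\to v^*$, and (3) holds after finitely many iterations for all $\delta_1,\delta_2>0$.

Proofs of these theorems are given in Sections 4 and 5. To combine them, let $\sigma^*(\theta,X)$ be the supremum of all $\sigma$ such that (2) with $\omega=1$ converges to $v^*$, in every dimension, whenever
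$$\|A-I\|\le\theta,\qquad \|A-A^{\mathrm T}\|\le\sigma,\qquad v^0\ge\epsilon\mathbf 1,\qquad R/\epsilon\le X.$$

**Theorem 4** There is an absolute constant $C_4$ such that, for $0<\theta\le1/9$ and $X\ge\theta^{-C_4/\theta}$,

$$X^{-16\theta}\le\sigma^*(\theta,X)\le X^{-\theta/C_2}.$$

*Proof:* If $C_4$ is large enough, then $X^\theta\ge C_3/\theta$ and $X^{-\theta/C_2}\le\theta$. The lower bound follows from Theorem 3. The upper bound follows from Theorem 2 with $\sigma=X^{-\theta/C_2}$. □

## 4. Proof of Theorem 2

We construct three components and connect them in a loop.

(i) A *wave* travels through a symmetric system when suitable sets of variables are relaxed in turn. It needs only a very small external force.

(ii) A *counter* of small amplitude is driven by the wave and supplies that force.

(iii) *Gates* read the counter and decide which variables may move. They stop a variable by increasing $a_i$ and $c_i$ equally, which increases $d_i$ without changing $g_i$.

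The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. Let $C_1$ be a sufficiently large absolute constant, chosen last, and put

$$q=\lceil(C_1/\sigma)^{80/\theta}\rceil,\qquad N=2q,\qquad\rho=q^{-\theta/80}.$$

Then $N$ is large and $1/N\le\rho\le\sigma/C_1$.

### 4.1. The Wave

We identify $\mathbb R^N$ with the sequences $(x_i)_{i\in\mathbb Z}$ satisfying $x_{i+N}=-x_i$. For $j\in\mathbb Z$ and $s\in\mathbb R$, let $\chi_j(s)$ be the sequence with entry $s$ at $j$ and entries $1$ at $j-N+1,\dots,j-1$. Note that $\chi_j(1)=\chi_{j+1}(-1)$. Let $F_j$ be the set of indices $i$ such that $j-i$ is congruent modulo $N$ to one of $q+1,\dots,2q-1$.

**Lemma 2** There are $N\times N$ matrices $S$, $U$, $V$ with the following properties. The matrix $S$ is symmetric with unit diagonal, $\|S-I\|\le\theta/2$, and $\|V\|\le6\rho^2$. The matrix $U$ has norm at most $1$ in both the Euclidean and the maximum norm. For all $j$ and $s$:

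(a) the entries of $U\chi_j(s)$ outside $F_j$ do not depend on $s$;

(b) the entries of $(SU+V)\chi_j(s)$ in $F_j$ vanish;

(c) $(U\chi_j(s))_i\ge9/10$ for $j-q\le i\le j$.

*Proof:* Put $\gamma=\theta/20$ and $t=1-q^{-1/2}$, and expand

$$\varphi(\zeta)=\left(\frac{1-t}{1-t\zeta}\right)^\gamma=\sum_{h\ge0}p_h\zeta^h.$$

The $p_h$ are nonnegative and sum to one. We have $p_0=q^{-\gamma/2}=\rho^2$ and $\sum_hhp_h\le\sqrt q$. By Markov's inequality,
$$\eta:=1-\sum_{h=1}^{q-1}p_h\le\rho^2+q^{-1/2}\le2\rho^2.$$

Let $\tau$ be the orthogonal shift $(\tau x)_i=x_{i-1}$. Put $J=\tau^q$ and $\Phi=\varphi(\tau)$, and define the real matrices

$$U_0=\tfrac12(\Phi+J\Phi^{\mathrm T}),\qquad G_0=\tfrac12(\Phi^{\mathrm T}+J\Phi).$$

These are diagonal in an orthonormal complex eigenbasis of $\tau$. If $\zeta$ is an eigenvalue of $\tau$, then $\zeta^q=\pm\mathrm i$ because $\tau^N=-I$. Moreover, $\psi=\arg\varphi(\zeta)$ satisfies $|\psi|\le\pi\gamma/2$. The corresponding eigenvalues of $U_0$ and $G_0$ are

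$$\tfrac12|\varphi(\zeta)|(1\pm\mathrm i)(\cos\psi\pm\sin\psi),\qquad \tfrac12|\varphi(\zeta)|(1\pm\mathrm i)(\cos\psi\mp\sin\psi).$$

Hence $S_0=G_0U_0^{-1}$ is a real normal matrix with real eigenvalues $\tan(\pi/4\mp\psi)$. It is therefore symmetric, and $\|S_0-I\|\le4\gamma$. Since $S_0$ commutes with $\tau$, its diagonal entries have a common value $s_0$. Put $S=S_0/s_0$. Then $\|S-I\|\le8\gamma/(1-4\gamma)\le\theta/2$.

Define $U$ and $G$ by keeping only the terms $1\le h\le q-1$ in $U_0$ and $G_0$:

$$(Ux)_i=\frac12\sum_{h=1}^{q-1}p_h(x_{i-h}-x_{i+q+h}),\qquad(Gx)_i=\frac12\sum_{h=1}^{q-1}p_h(x_{i+h}-x_{i+q-h}).$$

The norm bounds on $U$ are immediate. Put $V=G/s_0-SU$. Since $G_0/s_0=SU_0$ and each truncation error has norm at most $\eta$, we have $\|V\|\le3\eta\le6\rho^2$.

The entry $(Ux)_i$ involves $x_j$ only if $j-i\equiv-h$ or $q+h\pmod N$ for some $1\le h\le q-1$. This gives (a).

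Now let $x=\chi_j(s)$. If $q+1\le j-i\le2q-1$, all entries of $x$ appearing in $(Gx)_i$ equal $1$. This gives (b). If $0\le j-i\le q$, then $x_{i-h}=1$ and $x_{i+q+h}=-1$, so $(Ux)_i=1-\eta$. This gives (c). □

Let $\|e\|_S^2=e^{\mathrm T}Se$. Let $P_j$ be the $S$-orthogonal projection whose kernel consists of the vectors supported on $F_j$. Thus $P_je$ agrees with $e$ outside $F_j$, and $SP_je$ vanishes on $F_j$.

**Lemma 3** A product of $N$ consecutive projections $P_j$ has $S$-norm at most $1-1/(CN^2)$.

*Proof:* Let $e^0,\dots,e^N$ be the successive images of $e^0$, and put
$$D=\|e^0\|_S^2-\|e^N\|_S^2=\sum_l\|e^{l+1}-e^l\|_S^2.$$
Then $\|e^l-e^0\|_S\le\sqrt{ND}$ for all $l$. Each index $i$ lies in one of the $N$ sets $F_j$, so $(Se^l)_i=0$ for some $l$. Hence $|(Se^0)_i|\le C\sqrt{ND}$ for every $i$, and $\|e^0\|_S^2\le CN^2D$. □

### 4.2. Construction of the Problem

Put $\delta=N^{-12}$ and $\epsilon=\delta^6$. Let $m$ be the least power of two with $m\ge\delta^{-28}$. Let $Q$ be the Kronecker product of a Hadamard matrix of order $m/2$ and $\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$. Its entries are $\pm1$, its rows sum to zero, and $\|Q\|=\sqrt{2m}$.

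The coordinates of $v$ are divided into groups of $m$ *copies*. We write $\bar v_\alpha$ for the average of group $\alpha$. There are $N$ wave groups and $N$ counter groups, together called *slow* groups. Their averages define $w,x\in\mathbb R^N$ by

$$\bar v_{\text{wave},i}=1+\tfrac18(w_i-w_i^\circ),\qquad\bar v_{\text{counter},i}=1+\tfrac\rho8(x_i-x_i^\circ)\qquad(1\le i\le N),$$

where $x^\circ=\chi_1(-1)$ and $w^\circ=Ux^\circ$.

Each slow group has two lists of affine forms in $x$, one for $l=i$ and one for $l=i+N$:

$$\begin{aligned}\text{counter group }i:&\quad1-2\delta-x_{l-1},\quad x_l-1-\delta,\quad x_{l+1};\\ \text{wave group }i:&\quad1-2\delta-x_l,\quad1-2\delta-x_{l+q}.\end{aligned}$$

To each slow group we attach at most nine *gate* groups, with the following *targets*.

- For each form $s$, there is a gate $f$ with target $4\delta s$.
- For each list, there is a gate $u$ with target $3\delta^3-4\delta\sum\bar f$, where the sum runs over that list.
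- There is one gate $z$, called the *brake*, with target $3\delta^4-4\delta\sum\bar u$, where the sum runs over the two lists.

The target $t_\alpha$ of a slow group is defined by

$$\bar v_\alpha-t_\alpha=\begin{cases}\frac18(Sw+Vx)_i&\text{for wave group }i,\\[2pt] \frac\rho8(x_i-4w_i)&\text{for counter group }i.\end{cases} \tag{5}$$

Since $S_{ii}=1$, every target is an affine function of the averages of *other* groups. We define $A$ and $b$ by prescribing, for copy $p$ of group $\alpha$,

$$(Av+b)_{\alpha,p}=v_{\alpha,p}-t_\alpha+\frac{2\beta_\alpha}{m}\sum_{p'=1}^mQ_{pp'}z_{\alpha,p'}. \tag{6}$$

Here $z_\alpha$ is the brake of $\alpha$. We take $\beta_\alpha=\delta^{-13}$ for counter groups and $\beta_\alpha=\delta^{-13}N^{-5}$ for wave groups. The last term is absent for gates. Note that $A$ has unit diagonal.

**Lemma 4** These data satisfy the bounds in Theorem 2.

*Proof:* The identity and the couplings among wave groups form a symmetric matrix at distance $\|S-I\|\le\theta/2$ from $I$. The remaining couplings have the following norms.

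| Coupling | Bound on the norm |
|---|---|
| counter to wave | $\Vert V\Vert/\rho\le6\rho$ |
| wave to counter | $4\rho$ |
| inputs of the gates | $C\delta/\rho\le CN\delta$ |
| last term of (6) | $2\delta^{-13}\sqrt{2/m}\le3\delta$ |

For the third row, each gate reads a bounded number of groups, and each group is read by a bounded number of gates. The total is at most $C\rho\le\sigma/2$. Hence $\|A-I\|\le\theta$ and $\|A-A^{\mathrm T}\|\le\sigma$.

Finally, $n\le20Nm\le N^{338}$, $\epsilon=N^{-72}$, and every entry of $b$ is $O(\sqrt N)$. Since $N\le\sigma^{-C/\theta}$, the remaining bound follows. □

### 4.3. Behavior of the Update

Fix $\omega\in(0,1]$ and put

$$\nu=\omega\delta^7,\qquad\lambda=N^5\nu,\qquad T=\lceil\delta^{-5}/\omega\rceil.$$

Let $\Omega$ be the set of vectors in which all slow coordinates are within $\delta^2$ of $1$, all gate coordinates lie in $[\epsilon,2]$, and the copies of each brake are equal. Then $\mathbf 1\in\Omega$. We assume $v^0\in\Omega$ until the end of the proof.

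A list is *open* if all its forms are at most $-\delta$, and *closed* if some form is at least $\delta$. A slow group is *free* if one of its lists is open, and *held* if both are closed. It may be neither.

**Lemma 5** Suppose that all $|x_i|$ and $|w_i|$ are at most $2$ at times $0,\dots,k$. Then the step from time $k$ has the form

$$x_i\leftarrow x_i-\mu_i(x_i-4w_i+\xi_i),\qquad w_i\leftarrow w_i-\mu_i'\bigl((Sw+Vx)_i+\xi_i'\bigr),$$

where $|\xi_i|,|\xi_i'|\le\delta$, $0<\mu_i\le C\nu$ and $0<\mu_i'\le C\lambda$. If $k\ge3T$, then moreover:

- a free group has $\mu_i\ge\nu/C$ or $\mu_i'\ge\lambda/C$, respectively;
- a held group has $\mu_i\le C\nu\delta^2$ or $\mu_i'\le C\lambda\delta^2$, respectively.

*Proof:* By Lemma 1(a), each gate coordinate moves toward the maximum of its target and $\epsilon$ without passing it. It therefore stays in $[\epsilon,2]$, and its denominator $d$ is at most $C$.

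Copies of a brake have the same inputs and remain equal, with common value $z_\alpha$, say. The last term of (6) then vanishes, but it contributes $\beta_\alpha z_\alpha$ to both $a$ and $c$.

By Lemma 1(b), the ratio of the largest to the smallest copy of a slow group never increases. The copies thus differ by at most $5\delta^2$ and lie in $[1/2,3/2]$. All other contributions to $a+c+|b|$ are $O(\sqrt N)$, while $\beta_\alpha\epsilon\ge\sqrt N$. Consequently,

$$\beta_\alpha z_\alpha\le d\le C\beta_\alpha z_\alpha$$

for every slow coordinate, and the bound $\epsilon$ is inactive in its update. Averaging Lemma 1(a) over the copies and using (5) gives the stated form. The coefficient is within a constant factor of $\omega/(\beta_\alpha z_\alpha)$. Since $z_\alpha\ge\epsilon$, the general upper bounds follow.

It remains to show that $z_\alpha=\epsilon$ for a free group and $z_\alpha\ge\delta^4$ for a held group. We use two observations.

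First, suppose that a gate has target at least $2h$, where $h\ge\delta^4$, for $T$ consecutive steps. While a copy is below $h$, it grows by a factor of at least $1+\omega\delta^4/C$ per step. Since $T\omega\delta^4\ge1/\delta$, it reaches $h$ within these steps. It stays at least $h$ as long as the target remains at least $2h$.

Second, if the target is at most $-\delta^4$, each copy shrinks by a factor of at most $1-\omega\delta^4/C$ per step until it reaches $\epsilon$. It does so within $T$ steps and stays there while the target remains negative.

During $[k-3T,k]$, each $x_i$ changes by at most $CT\nu\le\delta/4$. Therefore a form that is at least $\delta$ at time $k$ gives $f\ge\delta^2$ throughout $[k-2T,k]$. A form that is at most $-\delta$ gives $f=\epsilon$ there.

For an open list, the target of $u$ is then at least $3\delta^3-12\delta\epsilon\ge2\delta^3$. For a closed list, it is at most $-\delta^3$. Hence $u\ge\delta^3$ or $u=\epsilon$, respectively, throughout $[k-T,k]$.

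On that interval, the target of the brake is at most $-\delta^4$ for a free group. It is at least $3\delta^4-8\delta\epsilon\ge2\delta^4$ for a held group. The claim follows. □

Put $k_1=3T$. Let $k_{j+1}$ be the first time after $k_j$ at which $x_j\ge1$, and call $[k_j,k_{j+1}]$ *phase $j$*. Let $e^j$ be the value of $w-U\chi_j(-1)$ at time $k_j$.

**Lemma 6** Every $k_j$ is finite, and at time $k_j$ we have

$$|x_j+1|\le N\delta, \tag{7}$$

$$\operatorname{dist}\bigl(x_{j-h},\,[1-\tfrac\delta2,\,1+3\delta]\bigr)\le\frac{h\delta}{2N}\qquad(1\le h\le N-1), \tag{8}$$

$$\|e^j\|\le1/N. \tag{9}$$

*Proof:* Up to time $k_1$, Lemma 5 shows that each $x_i$ moves by $O(\delta^2)$ and that $w$ moves by $O(T\lambda\sqrt N)\le\delta$. The assertions for $j=1$ follow, with $\|e^1\|\le2\delta$.

Assume the assertions up to $j$, and assume that the hypothesis of Lemma 5 holds up to time $k_j$. For times $k\ge k_j$, put $\hat x=\chi_j(x_j)$ and $e=w-U\hat x$. Call a time *regular* if

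$$-\tfrac32\le x_j<1,\qquad|x_{j-h}-1|\le\tfrac12\quad(1\le h\le N-1),\qquad\|e\|\le\tfrac1{10}. \tag{10}$$

Time $k_j$ is regular. Let $k'$ be the first later time that is not regular. Lemma 5 applies to all steps before $k'$. We estimate the state up to and including time $k'$, and show that $k'=k_{j+1}$.

*The counter.* By Lemma 2(c) and (10), $w_j$ and $w_{j-1}$ are at least $4/5$ at regular times. Hence $x_j$ and $x_{j-1}$ increase, and $x_{j-1}\ge1-\delta$ persists. Also $x_{j+1}=-x_{j-N+1}\le-1/2$, so the counter list with $l=j$ is open. Thus $x_j$ increases by an amount between $\nu/C$ and $C\nu$ per step, and $k'-k_j\le C/\nu$.

It follows that the total movement of any counter variable during steps at which it is held is at most $C\delta^2\le\delta/(2N)$. The other counter variables behave as follows.

- For $2\le h\le N-2$, the group of $x_{j-h}$ is held. Its list $l=j-h$ is closed by the third form, and its list $l=j-h+N$ by the first.
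- The group of $x_{j-1}$ is held once $x_{j-1}\ge1+2\delta$. Its lists $l=j-1$ and $l=j-1+N$ are then closed by the second and first forms, respectively.
- The group of $x_{j+1}$ is held while $x_j\le1-3\delta$. Its lists $l=j+1$ and $l=j+1+N$ are then closed by the first and third forms, respectively. At most $C\delta/\nu$ steps remain afterwards, so $x_{j+1}$ moves by $O(\delta)$ in total.

Consequently, $\|x-\hat x\|\le2N\delta$ up to time $k'$. Moreover, if $x_j\ge1$ at time $k'$, then (7) and (8) hold there with $j+1$ in place of $j$.

*The wave.* There are $O(N\delta/\nu)$ steps with $|x_j|>1-3\delta$. In each of them, $e$ moves by $O(\lambda\sqrt N)$, so their total effect on $e$ is $O(N^{-5})$.

The other steps form a single time interval, because $x_j$ increases. In this interval, $x_l\ge1-\delta$ for $l\equiv j-N+1,\dots,j-1\pmod{2N}$, and $x_l\le1-3\delta$ for all other $l$. A wave list is therefore open if $j-l\equiv q+1,\dots,2q-1\pmod{2N}$, and closed otherwise. Hence the wave groups in $F_j$ are free and all others are held.

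By Lemma 2(b), the vector $Sw+Vx$ agrees on $F_j$ with $Se+V(x-\hat x)$. Each step in this interval can thus be written as

$$e\leftarrow e-\Lambda Se+\zeta+\zeta'.$$

Here $\Lambda$ is diagonal, vanishes outside $F_j$, and has entries in $[\lambda/C,C\lambda]$ on $F_j$. The vector $\zeta$ collects the change of $U\hat x$ and the errors in the free groups. By Lemma 2(a) it is supported on $F_j$, and $\|\zeta\|\le C\nu+C\lambda N\delta\le C\nu$. The movement of the held groups is $\zeta'$, with $\|\zeta'\|\le C\lambda\delta^2\sqrt N\le\nu\delta$.

Only $\zeta'$ changes $P_je$, so the total change of $P_je$ in this interval is $O(\delta)$. The vector $e^\perp=e-P_je$ is supported on $F_j$ and satisfies $\Lambda Se=\Lambda Se^\perp$. Since $\lambda$ is small,

$$\|e^\perp-\Lambda Se^\perp\|_S^2=\|e^\perp\|_S^2-2(Se^\perp)^{\mathrm T}\Lambda Se^\perp+\|\Lambda Se^\perp\|_S^2\le(1-\lambda/C)\|e^\perp\|_S^2.$$

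Thus each step multiplies $\|e^\perp\|_S$ by at most $1-\lambda/C$ and adds at most $C\nu$. As $\nu/\lambda=N^{-5}$, we obtain $\|e\|\le C/N$ up to time $k'$.

The only condition in (10) that can fail at time $k'$ is therefore $x_j<1$. Hence $k'=k_{j+1}$, and the hypothesis of Lemma 5 holds up to that time. The interval just considered has at least $1/(C\nu)$ steps, so $\|e^\perp\|=O(N^{-5})$ at its end. We conclude that

$$\|e^{j+1}-P_je^j\|\le CN^{-5}.$$

The same estimate holds for all earlier phases. By Lemma 3,
$$\|e^{j+1}\|\le CN^{-5}\sum_{l\ge0}\left(1-\frac1{CN^2}\right)^{\lfloor l/N\rfloor}\le CN^{-2}\le\frac1N,$$
which is (9) for $j+1$. □

By Lemmas 2(c) and 6, we have $w_j\ge4/5$ at time $k_j$ and $w_j=-w_{j+N}\le-4/5$ at time $k_{j+N}$. This repeats forever, so the sequence does not converge.

At every time, (10) holds for the current phase, where we take $j=1$ before time $k_1$. Lemma 2(c) then gives $\|w\|\ge0.6\sqrt N$, and hence $\|Sw+Vx\|\ge\sqrt N/2$. By (5) and (6), some wave coordinate has $|g_i|\ge1/17$. It also has $v_i-\epsilon\ge1/2$, which proves (4).

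Finally, consider the point whose brake coordinates equal $\epsilon$ and whose other coordinates equal $1$. All brakes have negative targets there, so their updated values before taking the maximum are strictly below $\epsilon$. The slow coordinates move by less than $\delta^2/2$, and the gates remain at most $1$. By continuity, one step maps a neighborhood of this point in $[\epsilon,\infty)^n$ into $\Omega$. That neighborhood contains a nonempty open set. This completes the proof of Theorem 2.

## 5. Proof of Theorem 3

The symbols $K$, $T$, $D$ and $e$ are defined anew in this section. Put

$$y(v)=\max\left(\epsilon\mathbf 1,\ v-\frac{Av+b}{1-\theta}\right),\qquad K=I-\frac A{1-\theta}.$$

Then $\|K\|\le9\theta/4\le1/4$, so $y$ is a contraction with fixed point $v^*$. Since $A_{ii}\ge1-\theta$, Lemma 1(a) gives

$$v_i^{k+1}=v_i^k+\mu_i^k\bigl(y_i(v^k)-v_i^k\bigr), \tag{11}$$

where $(1-\theta)v_i^k/d_i^k\le\mu_i^k\le1$.

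Write $e=v-v^*$ and $g^*=Av^*+b$, and define

$$\Psi(v)=\tfrac12e^{\mathrm T}Ae+g^{*\mathrm T}e.$$

By (1), $g^{*\mathrm T}e\ge0$ for $v\ge\epsilon\mathbf 1$, and so $\Psi(v)\ge\frac49\|e\|^2$. The function $\Psi$ need not decrease in each step. We show that it decreases over sufficiently long windows.

**Lemma 7** Let $T=2^L$, and let $v^0,\dots,v^T\ge\epsilon\mathbf 1$ satisfy (11) with arbitrary $\mu_i^k\in[0,1]$. Put $\sigma=\|A-A^{\mathrm T}\|$ and

$$\Gamma=(1+5\theta)^{2L},\qquad D=\sum_{k<T}\sum_i|v_i^{k+1}-v_i^k|\,|y_i(v^k)-v_i^k|.$$

(a) If $\sigma\le\theta/(100\Gamma)$, then $\Psi(v^T)\le\Psi(v^0)-\frac3{10}D+\sigma\|e^0\|^2$.

(b) If all $\mu_i^k\ge1/T$, then $\|e^0\|^2\le15\Gamma D$.

*Proof:* For a time interval $H=[s,t]$, put $\Delta_H=v^t-v^s$. Let $D_{i,H}$ be the part of $D$ coming from coordinate $i$ and the steps in $H$. Let $[\alpha,\beta]$ be the smallest interval containing $y_i(v^k)$ for $s\le k<t$, and put $o_{i,H}=\beta-\alpha$.

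During $H$, the coordinate $v_i$ moves monotonically toward $[\alpha,\beta]$ and cannot leave that interval once inside. If it travels a distance $h$ outside the interval, then $D_{i,H}\ge\int_0^h(h-u)\,du=h^2/2$. Hence

$$|(\Delta_H)_i|\le o_{i,H}+\sqrt{2D_{i,H}}. \tag{12}$$

Let $Z_\ell^2=\sum_H\|\Delta_H\|^2$, where the sum is over the dyadic intervals of length $2^\ell$. A proper initial segment of such an interval $H$ is a union of shorter dyadic intervals, at most one of each length. Since $y_i$ is a $1$-Lipschitz function of $(Kv)_i$,

$$o_{i,H}\le2\sum_{\ell'<\ell}\Bigl(\sum_{H'\subset H,\ |H'|=2^{\ell'}}(K\Delta_{H'})_i^2\Bigr)^{1/2},$$

where $H'$ is dyadic. Minkowski's inequality gives

$$\Bigl(\sum_{i,\ |H|=2^\ell}o_{i,H}^2\Bigr)^{1/2}\le5\theta\sum_{\ell'<\ell}Z_{\ell'}. \tag{13}$$

By (12) and (13), $Z_\ell\le\sqrt{2D}+5\theta\sum_{\ell'<\ell}Z_{\ell'}$. Induction yields

$$Z_\ell\le(1+5\theta)^\ell\sqrt{2D}. \tag{14}$$

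To prove (a), put $E=(A-A^{\mathrm T})/2$ and $\Delta_k=v^{k+1}-v^k$. Let $D_k$ be the contribution of step $k$ to $D$. We have $\Delta_k^{\mathrm T}g^k\le-(1-\theta)D_k$ and $\|\Delta_k\|^2\le D_k$. Therefore

$$\Psi(v^{k+1})-\Psi(v^k)=\Delta_k^{\mathrm T}(g^k-Ee^k)+\tfrac12\Delta_k^{\mathrm T}A\Delta_k\le-\tfrac13D_k-\Delta_k^{\mathrm T}Ee^k.$$

Substitute $e^k=e^0+\sum_{k'<k}\Delta_{k'}$, and group each pair $k'<k$ by the smallest dyadic interval containing both steps. This gives

$$\sum_k\Delta_k^{\mathrm T}Ee^k=\Delta_{[0,T]}^{\mathrm T}Ee^0+\sum_{|H|\ge2}\Delta_{H_{\rm right}}^{\mathrm T}E\Delta_{H_{\rm left}},$$

where $H_{\rm left}$ and $H_{\rm right}$ are the halves of the dyadic interval $H$. By (14), the absolute value is at most

$$\frac\sigma2\Bigl(Z_L\|e^0\|+\frac12\sum_{\ell<L}Z_\ell^2\Bigr)\le\sigma\Bigl(\frac{\Gamma D}\theta+\|e^0\|^2\Bigr).$$

Summing over $k$ proves (a).

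For (b), take $H=[0,T]$. Since $(1-1/T)^T\le1/2$, each coordinate covers at least half of its initial distance to $[\alpha,\beta]$. Hence
$$|v_i^0-y_i(v^0)|\le o_{i,H}+2\sqrt{2D_{i,H}}.$$
By (13) and (14), $\|v^0-y(v^0)\|\le2\sqrt{2\Gamma D}$. The contraction property gives $\|e^0\|\le\frac43\|v^0-y(v^0)\|$, and (b) follows. □

We now return to the sequence generated by (2). The contraction property gives $\|v^*\|\le CR$, and hence $\Psi(v^0)\le CR^2$. There is thus an absolute constant $C_0\ge1$ such that every $v\ge\epsilon\mathbf 1$ with $\Psi(v)\le4\Psi(v^0)$ satisfies

$$\frac{d_i}{1-\theta}\le\frac{2(\|A\|\|v\|+\|b\|)}{1-\theta}\le C_0R.$$

Let $T$ be the least power of two with $T\ge C_0R/\epsilon$. Then
$$\Gamma\le T^{15\theta}\le4C_0^2(R/\epsilon)^{15\theta}.$$
With $C_3=400C_0^2$, the hypothesis of Lemma 7(a) is satisfied.

Divide time into windows of $T$ steps. Consider a window starting at time $s$ with $\Psi(v^s)\le\Psi(v^0)$. Any initial part of this window can be extended to length $T$ by steps with $\mu_i^k=0$. Lemma 7(a) therefore gives

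$$\Psi(v^k)\le\Psi(v^s)+\|e^s\|^2\le4\Psi(v^s)\qquad(s\le k\le s+T). \tag{15}$$

Hence $\mu_i^k\ge\epsilon/(C_0R)\ge1/T$ throughout the window. Both parts of Lemma 7 now apply to the whole window and give

$$\Psi(v^{s+T})\le\Psi(v^s)-\frac D4\le\Psi(v^s)-\frac{\|e^s\|^2}{60\Gamma}.$$

By induction, this holds for every window. Since $\Psi\ge0$, we have $e^s\to0$ along the starting times of the windows. Then (15) gives $v^k\to v^*$. Finite termination follows from (1) and the continuity of the expressions in (3). This completes the proof of Theorem 3.

## 6. Conclusion

We have studied how far the global convergence of the modified multiplicative update extends beyond symmetric matrices. We have first constructed problems, arbitrarily close to the identity and with polynomially small asymmetry, on which the update never converges for any damping factor. We have next proved a convergence theorem for the undamped update. Together these show that, for $\|A-I\|\le\theta\le1/9$ and sufficiently large $R/\epsilon$, the worst-case tolerance is $(\epsilon/R)^{\Theta(\theta)}$.

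The examples have very large dimension, so the result is asymptotic. They also use the bound $\epsilon>0$ and say nothing about the unmodified update. Future problems are to find the best constant in the exponent and to determine the tolerance for matrices far from the identity.
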